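# Instance optimality in all $\ell_q$ norms for Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wojtaszczyk proved that $\ell_1$ minimisation recovers a fixed $x\in\mathbb R^N$ from $d$ Gaussian measurements with Euclidean error at most a constant times the best $k$-term Euclidean error $\sigma_k(x)$. We show that the error is spread over the coordinates: none is wrong by more than $C\sigma_k(x)\sqrt{\ln N/d}$. Thus $\ell_1$ minimisation has the $\ell_\infty/\ell_2$ guarantee with $O(k\ln N)$ measurements. For large $N/d$ we also find the best constant in every $\ell_q$ norm, $2\le q<\infty$. The estimates tolerate noise of unknown size.

## 1 Introduction

Let $\Phi$ be a $d\times N$ matrix with independent $N(0,1/d)$ entries. We recover a signal $x\in\mathbb R^N$ from data $y\approx\Phi x$ with the decoder
$$\Delta_1(y)\in\operatorname{Argmin}\{\|z\|_1:\Phi z=y\}.$$
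Write $|\cdot|$ for the Euclidean norm, and $\sigma_k(x)$ for the Euclidean distance from $x$ to the $k$-sparse vectors.

Cohen, Dahmen and DeVore [6] showed that an error bound $C\sigma_k(x)$ cannot hold for all $x$ at once unless $d$ is proportional to $N$. They proposed to require it for each fixed $x$ with high probability. This is *instance optimality in probability*. Wojtaszczyk [21, Theorem 3.3 b)] proved it for $\Delta_1$: if $k\lesssim d/\ln N$, then with probability $1-e^{-cd}$
$$|\Delta_1(\Phi x+r)-x|\le C(\sigma_k(x)+|r|)\qquad\text{for all }r\in\mathbb R^d.\tag{1}$$
The range $k\lesssim d/\ln(eN/d)$ is treated in [12, Ch. 11]. The underlying $\ell_1$ quotient property has been extended to many other ensembles [7, 11, 14]. These results measure the error in $\ell_p$ with $p\le2$ and do not identify the constant. In particular, they allow the whole error to sit in one coordinate.

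Our first aim is to exclude this. We prove that with high probability
$$\|\Delta_1(\Phi x)-x\|_\infty\le C\sqrt{\frac{\ln N}{d}}\;\sigma_k(x),\tag{2}$$
for $k$ up to the threshold of exact recovery. For $d\ge Ck\ln N$ the right side is at most $\sigma_k(x)/\sqrt k$. This is the $\ell_\infty/\ell_2$ guarantee, which CountSketch [5] attains with a specially built matrix and decoder. To our knowledge it is new for $\Delta_1$. We also prove the corresponding estimates in $\ell_q$, $2\le q\le\infty$, with noise. The case $q=2$ is (1).

Our second aim is to find the constant. Put $\kappa=d/(2\ln(N/d))$. If $N/d$ and $\kappa$ are large, $k\le(1-\varepsilon)\kappa$ and $2\le q<\infty$, then
$$\|\Delta_1(\Phi x)-x\|_q\le(1+\varepsilon)\frac{\kappa^{1/q}}{\sqrt{\kappa-k}}\;\sigma_k(x).\tag{3}$$
Both the constant and the range of $k$ are asymptotically sharp. So the best factor in front of $\sigma_k(x)$ in (1) is asymptotically $(1-k/\kappa)^{-1/2}$.

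The precise statement is Theorem 3.4, after which we compare it with related work. The main new ingredient is a quadratic growth property of the quotient norm, valid down to perturbations of relative size $\sqrt{\ln N/d}$. We derive it in Section 5 from an exact formula for the joint density of the primal and dual solutions.

## 2 Preliminaries

Throughout, $N\ge3d$ and
$$L=\ln(N/d),\qquad \kappa=\frac d{2L}\ge1.$$
Note that $L\ge1$ and $\ln(eN/\kappa)\le3L$. The vector $x_J$ equals $x$ on $J$ and vanishes elsewhere. The soft thresholding $x^\lambda$ of $x$ has coordinates $\operatorname{sign}(x_i)(|x_i|-\lambda)_+$. The letter $g$ denotes a standard Gaussian variable or vector. All statements about $\Delta_1$ hold for every choice of minimiser.

Put
$$\psi(\alpha)=k(1+\alpha^2)+(N-k)\,\mathbb E(|g|-\alpha)_+^2,\qquad d_*(k,N)=\inf_{\alpha\ge0}\psi(\alpha).\tag{4}$$
For $k$ proportional to $N$, the number $d_*$ gives the Donoho–Tanner threshold for exact recovery of a fixed $k$-sparse vector [1]. Direct integration gives
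$$\mathbb E(|g|-\alpha)_+^2\le e^{-\alpha^2/2},\qquad N\,\mathbb E(|g|-\sqrt{2L})_+^2\le dL^{-3/2}.\tag{5}$$
Hence $d_*\le2k\ln(eN/k)$. Also, for large $L$, the condition $k\le(1-\varepsilon)\kappa$ implies $d_*\le(1-\varepsilon/2)d$.

Fix a signal $x$, a noise vector $\eta$ and a number $\nu\ge0$, which will measure the size of $\eta$. Let $S$ index the $k$ largest coordinates of $x$ in absolute value, and put
$$y=\Phi x+\eta,\qquad \sigma=(\sigma_k(x)^2+\nu^2)^{1/2},\qquad R(p)=(|p-x|^2+\nu^2)^{1/2}.$$
We use the quotient norms
$$Q_J(w)=\min\{\|z\|_1:\Phi z=w,\ z_J=0\},\qquad Q=Q_\emptyset.\tag{6}$$
In the following definitions $K\ge1$, and $m_0$ is an integer with $\kappa/K\le m_0\le\kappa$.

**Definition 2.1.** The triple $(\Phi,x,\eta)$ is *regular* if for all $J$ with $\#J\le m_0$ and all $w,v,z$,
$$Q_J(w)\le K\sqrt\kappa\,|w|,\qquad|\Phi v_J|\le K|v_J|,\tag{7}$$
$$|\Phi x_{S^c}+\eta|\le K\sigma,\tag{8}$$
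$$|z-x_S|\le K\Big(|\Phi(z-x_S)|+\kappa^{-1/2}(\|z\|_1-\|x_S\|_1)_+\Big).\tag{9}$$

The first inequality in (7) is the quotient property of [21], required to survive the deletion of a few columns.

**Definition 2.2.** Let $\sigma>0$ and $t\ge0$, and put
$$F_J(v)=Q_J(\Phi x_{J^c}+\eta-\Phi v),\qquad\Lambda_m=\frac{m\ln(eN/m)+t}{d}.$$
The triple has *quadratic growth* if
$$F_J(v)-F_J(0)\ge\sqrt\kappa\Big(\frac{|v|^2}{K\sigma}-K\sigma\Lambda_m\Big)\tag{10}$$
whenever $1\le m=\#J\le m_0$, $v$ is supported on $J$, and $|v|\le\sigma$.

**Definition 2.3.** Let $0<\delta<1$, and let $U\supset S$ index the $\lceil2\kappa/\delta^2\rceil$ largest coordinates of $x$. The triple is *$\delta$-sharp* if
$$Q(y)\le\|p\|_1+\sqrt\kappa\,(R(p)+\delta\sigma)\qquad\text{for all }p,\tag{11}$$
$$R(z)\le\kappa^{-1/2}\|z_{U^c}\|_1+|\Phi z-y|+\delta\sigma\qquad\text{whenever }|z-x|\le\sigma/\delta.\tag{12}$$

We need three known facts.

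**Theorem 2.4.** *Let $G$ be a $d\times n$ standard Gaussian matrix.*

1. *With probability at least $1-e^{-s^2/2}$ we have $\|G\|\le\sqrt d+\sqrt n+s$ (see [12, Ch. 9]).*
2. *If $n\ge2d$, then with probability at least $1-e^{-cd}$ every $w\in\mathbb R^d$ equals $Gz/\sqrt d$ for some $z$ with $\|z\|_1\le C\sqrt{d/\ln(en/d)}\,|w|$. Here $c,C$ are absolute [12, Theorem 11.19].*
3. *(Gordon [13].) Let $A\subset\mathbb R^n$ and $B\subset\mathbb R^d$ be compact, let $f$ be continuous, and let $g_0,g,g'$ be independent and independent of $G$. Then*
$$\mathbb E\min_{a\in A}\max_{b\in B}\big(\langle b,Ga\rangle+g_0|a||b|+f(a,b)\big)\ge\mathbb E\min_{a\in A}\max_{b\in B}\big(|a|\langle g',b\rangle+|b|\langle g,a\rangle+f(a,b)\big).$$

Part 3 and Gaussian concentration give two estimates, each valid with probability at least $1-e^{-s^2/2}$. First, if $H$ is a compact subset of the ball of radius $\varrho$ and $f$ is continuous, then for all $h\in H$
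$$|Gh|+f(h)\ge\sqrt d\,|h|-\mathbb E\max_{h'\in H}\big(\langle g,h'\rangle-f(h')\big)-(2+s)\varrho.\tag{13}$$
For this take $B$ to be the sphere, use the shift $f(h)-\sqrt d|h|$, and note that $\mathbb E\big||g'|-\sqrt d\big|\le1$. Second, if a norm on $\mathbb R^n$ satisfies $\|\cdot\|_X\le b|\cdot|$, then
$$\min_{|u|=1}\|G^{\top}u\|_X\ge\mathbb E\|g\|_X-b(\sqrt d+1+s).\tag{14}$$
For this apply part 3 to $G^\top$, the sphere and the dual unit ball.

## 3 Stability results

We start with three deterministic statements. Their constants depend only on $K$.

**Lemma 3.1.** *Suppose the triple is regular, $\#J\le m_0$ and $r\in\mathbb R^d$. Every $z$ attaining the minimum $Q_J(\Phi x_{J^c}+\eta+r)$ satisfies $|z-x_{J^c}|\le C(\sigma+|r|)$.*

*Proof.* Since $x_{J^c}=x_{S\setminus J}+x_{S^c}-x_{J\setminus S}$, (7) and (8) give
$$\|z\|_1\le\|x_{S\setminus J}\|_1+K\sqrt\kappa\,(2K\sigma+|r|).$$
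Also $\|x_{J\setminus S}\|_1\le\sqrt\kappa\,\sigma$. So $z'=z+x_J$ satisfies
$$\|z'\|_1\le\|x_S\|_1+C\sqrt\kappa(\sigma+|r|),\qquad\Phi(z'-x_S)=\Phi x_{S^c}+\eta+r.$$
Apply (9) to $z'$ and use $z-x_{J^c}=(z'-x_S)-x_{S^c}$. $\square$

For $2\le q\le\infty$ put
$$k_q=\frac d{L+\min(q,\ln N)},\qquad D=\sigma\sqrt{t/d}+\sqrt{\sigma|r|}+|r|.$$

**Theorem 3.2.** *Suppose the triple is regular and has quadratic growth. For every $r$, the error $h=\Delta_1(y+r)-x$ satisfies*
$$|h_J|\le C\Big(\sigma\sqrt{\frac{m\ln(eN/m)}d}+D\Big)\qquad\text{for all }J\text{ with }\#J=m\ge1,\tag{15}$$
$$\|h\|_q\le C\big(k_q^{1/q-1/2}\sigma+D\big)\qquad\text{for all }2\le q\le\infty.\tag{16}$$
*More precisely, $h=h'+h''$, where $|h''|\le CD$ and $\|h'\|_q\le Ck_q^{1/q-1/2}\sigma$ for all such $q$.*

*Proof.* If $|r|>\sigma$, Lemma 3.1 with $J=\emptyset$ gives everything, with $h'=0$. Otherwise it gives $|h|\le C_1\sigma$, where $C_1\ge1$.

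Let $m\le m_0$ and $z=x+h$. Since $\Phi z_{J^c}=\Phi x_{J^c}+\eta+r-\Phi h_J$, we have
$$\|z\|_1\ge\|x_J+h_J\|_1+F_J(h_J)-K\sqrt\kappa|r|.$$
Comparing $z$ with the best feasible vector that agrees with $x$ on $J$, we get
$$\|z\|_1\le\|x_J\|_1+F_J(0)+K\sqrt\kappa|r|.$$
Hence
$$F_J(h_J)-F_J(0)\le\sqrt m\,|h_J|+2K\sqrt\kappa|r|.$$
By convexity, the same number bounds $F_J(h_J/C_1)-F_J(0)$. So (10) yields
$$|h_J|^2\le C\big(\sigma\sqrt{m/\kappa}\,|h_J|+\sigma^2\Lambda_m+\sigma|r|\big).$$
As $m/\kappa\le2\Lambda_m$, this proves (15) for $m\le m_0$. For $m>m_0$ we have $m\ln(eN/m)\ge m_0L\ge d/(2K)$, and (15) follows from $|h|\le C_1\sigma$.

Let $C_2$ be the constant in (15), and put $b_j=2C_2\sigma\sqrt{\ln(eN/j)/d}$. Let $m$ be the last index for which the $m$-th largest $|h_i|$ exceeds $b_m$, with $m=0$ if there is none. Let $h''$ consist of the $m$ largest coordinates of $h$. If $m\ge1$, then
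$$\sqrt m\,b_m\le|h''|\le\tfrac12\sqrt m\,b_m+C_2D,$$
so $|h''|\le2C_2D$. The $j$-th largest coordinate of $h'=h-h''$ is at most $b_j$ in absolute value.

For $j\le\kappa$ we have $\ln(eN/j)\le3L+\ln(\kappa/j)$ and $\ln(\kappa/j)\le\ln N$. For finite $q$ we also have
$$\sum_{j\le\kappa}\big(\ln(\kappa/j)\big)^{q/2}\le\kappa\,\Gamma(q/2+1)\le\kappa q^{q/2}.$$
So the $\lfloor\kappa\rfloor$ largest coordinates of $h'$ have $\ell_q$ norm at most $C\sigma\kappa^{1/q}k_q^{-1/2}$. The others are bounded by $C\sigma/\sqrt\kappa$ and have Euclidean norm at most $C_1\sigma$, so their $\ell_q$ norm is at most $C\sigma\kappa^{1/q-1/2}$. Finally, $\kappa\ge k_q/2$ and $(\kappa/k_q)^{1/q}\le2$. $\square$

**Theorem 3.3.** *Suppose $k<\kappa$ and the triple is regular and $\delta$-sharp, with $\delta$ small in terms of $K$. Let $|r|\le\delta\sigma$, $z=\Delta_1(y+r)$ and $\lambda=R(z)/\sqrt\kappa$. Then*
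$$\|z_U\|_1+\sqrt\kappa\,R(z)\le\|p\|_1+\sqrt\kappa\,(R(p)+C\delta\sigma)\qquad\text{for all }p,\tag{17}$$
$$|z-x^\lambda|\le C\sqrt\delta\,\sigma,\qquad\lambda\le(1+C\sqrt\delta)\frac{\sigma}{\sqrt{\kappa-k}}.\tag{18}$$

*Proof.* By Lemma 3.1, $R(z)\le C\sigma$, so (12) applies to $z$. Also $\|z\|_1\le Q(y)+K\sqrt\kappa\,\delta\sigma$. Combining this with (11) and (12) gives (17).

Taking $p=x_S$ in (11) gives $\|z\|_1\le\|x_S\|_1+C\sqrt\kappa\sigma$. Since $\|z_S\|_1\ge\|x_S\|_1-\sqrt kR(z)$, we get $\|z_{U^c}\|_1\le C\sqrt\kappa\sigma$. Moreover
$$\|x_{U^c}\|_\infty\le\sigma/\sqrt{\#U-k}\le\delta\sigma/\sqrt\kappa.$$
Thus $|\langle x,z_{U^c}\rangle|\le C\delta\sigma^2$, and
$$R(z)^2\ge R(z_U)^2+|z_{U^c}|^2-C\delta\sigma^2.$$

Put $p=x^\lambda$ and $W(v)=2\lambda\|v\|_1+R(v)^2$. Multiply (17) by $2\lambda$ and use $2R(z)R(p)\le R(z)^2+R(p)^2$. Together with the last display, this gives
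$$W(z_U)+|z_{U^c}|^2\le W(p)+C\delta\sigma^2.$$
The vector $p$ minimises $W$, and $W(v)\ge W(p)+|v-p|^2$ for all $v$. The first part of (18) follows.

Finally, $R(p)^2=\nu^2+\sum_i\min(x_i^2,\lambda^2)\le\sigma^2+k\lambda^2$. Therefore
$$\kappa\lambda^2=R(z)^2\le\sigma^2+k\lambda^2+C\sqrt\delta\,\sigma^2,$$
which is the second part. $\square$

We now state the main result. The noise has two parts: $\eta$ is fixed before $\Phi$ is drawn, and $r$ may depend on $\Phi$. The decoder knows neither.

**Theorem 3.4.** *Let $0<\varepsilon<1$. There are $C,c>0$, depending only on $\varepsilon$ and in b) also on $q$, with the following properties. Let $\Phi$ be Gaussian, $N\ge3d$ and $d\ge C\ln N$. Fix $x\in\mathbb R^N$ and $\eta\in\mathbb R^d$, and put*
$$\sigma=(\sigma_k(x)^2+|\eta|^2)^{1/2},\qquad h=\Delta_1(\Phi x+\eta+r)-x.$$

*a) Suppose $d_*(k,N)\le(1-\varepsilon)d$ and $t\ge0$. With probability at least $1-e^{-t}-e^{-cd}$, estimates (15) and (16) hold for all $r\in\mathbb R^d$. In particular,*
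$$\|h\|_\infty\le C\Big(\sigma\sqrt{\frac{\ln N+t}d}+\sqrt{\sigma|r|}+|r|\Big).\tag{19}$$

*b) Suppose $2\le q<\infty$, $N\ge Cd$ and $k\le(1-\varepsilon)\kappa$. With probability at least $1-2\exp(-cL\kappa^{2/q})$, for all $r\in\mathbb R^d$,*
$$\|h\|_q\le(1+\varepsilon)\frac{\kappa^{1/q}}{\sqrt{\kappa-k}}\,\sigma+C\big(\sqrt{\sigma|r|}+|r|\big).\tag{20}$$
*For $q=2$ the term $\sqrt{\sigma|r|}$ can be omitted.*

*c) Suppose $N\ge Cd$, and let $x$ be the indicator of a set of $n=\lceil(1+\varepsilon)\kappa\rceil$ coordinates. With probability at least $1-e^{-cd}$,*
$$\|\Delta_1(\Phi x)-x\|_q\ge(1-\varepsilon)n^{1/q}\qquad\text{for all }2\le q\le\infty.\tag{21}$$

Part a) with $q=2$, $\eta=0$ and $t=d$ contains (1). The vector in c) has $\sigma_k(x)=\sqrt{(n-k)_+}$. Since $\varepsilon$ there is arbitrary, the constant in (20) is asymptotically best possible, and no constant works for $k\ge n$.

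*Proof.* Put $\nu=|\eta|$. We first replace $\eta$ by $\eta'=\nu G_0/\sqrt d$, where $G_0$ is a standard Gaussian vector independent of $\Phi$. Propositions 4.1, 4.2 and 5.2 below verify the three definitions for $(\Phi,x,\eta')$. They fail with total probability at most $e^{-t}/d+e^{-cd}$. If $\sigma=0$, Lemma 3.1 proves a) and b), so assume $\sigma>0$. Then a) for $\eta'$ follows from Theorem 3.2.

*Part b) for small $r$.* Let $\delta$ be small, $t=\delta L\kappa^{2/q}$ and $B=\kappa^{1/q-1/2}\sigma$. Suppose
$$|r|\le\delta\kappa^{2/q-1}\sigma.\tag{22}$$
Then $D\le3\sqrt\delta B$. Take $z$ and $\lambda$ from Theorem 3.3. The vector $x-x^\lambda$ has coordinates bounded by $\lambda$, and its Euclidean norm is at most $\sqrt\kappa\lambda+C\sqrt\delta\sigma$. By (18),
$$\|x-x^\lambda\|_p\le(1+C\sqrt\delta)\frac{\kappa^{1/p}\sigma}{\sqrt{\kappa-k}}\qquad(p\ge2).\tag{23}$$

Write $z-x^\lambda=f+h''$, where $f=h'+x-x^\lambda$ and $h',h''$ come from Theorem 3.2. Then $|h''|\le C\sqrt\delta B$, and (18) gives $|f|\le C\sqrt\delta\sigma$. We may assume $L\ge2q$, so that $k_{2q}\ge\kappa$. Then Theorem 3.2 and (23) give $\|f\|_{2q}\le C\kappa^{1/(2q)-1/2}\sigma$. By Hölder's inequality,
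$$\|f\|_q\le|f|^{1/(q-1)}\|f\|_{2q}^{(q-2)/(q-1)}\le C\delta^{1/(2q-2)}B.$$
So $\|z-x^\lambda\|_q\le C\delta^{1/(2q-2)}B$. For $\delta$ small enough, this and (23) give (20) without its last term.

*Return to fixed noise.* Let $\eta''=\nu G_0/|G_0|$. The event $\big||G_0|-\sqrt d\big|\le1/\sqrt d$ has probability at least $c/\sqrt d$ and is independent of $(\Phi,\eta'')$. On it $|\eta'-\eta''|\le\sigma/d$, and we absorb this difference into $r$.

This increases $D$ by at most $2\sigma/\sqrt d$, which changes only the constants in (15) and (16). If $L\ge1/\delta$, then $\sigma/d$ is at most half the right side of (22). So our conclusions hold for $\eta''$, with $\delta/2$ in (22) and with the failure probability multiplied by $C\sqrt d$. For large $d$ the result is at most $e^{-t}+e^{-c'd}$. By rotation invariance of $\Phi$, the failure probability is the same for every fixed $\eta$ of norm $\nu$.

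*Part b) for large $r$.* If $|r|>\frac\delta2\kappa^{2/q-1}\sigma$, then $B\le C\sqrt{\sigma|r|}$, and (16) gives $\|h\|_q\le C(\sqrt{\sigma|r|}+|r|)$. For $q=2$ we also have $\sigma\le C|r|$.

*Part c).* Take $k=0$ and $\nu=0$, so that $\sigma=\sqrt n$. The support $I$ of $x$ lies in $U$. We have $\|z_U\|_1\ge n-\sqrt n\,|h_I|$ and $R(z)\ge|h_I|$. So (17) with $p=0$ gives
$$(\sqrt n-\sqrt\kappa)(\sqrt n-|h_I|)\le C\delta\sqrt{\kappa n}.$$
For small $\delta$ this means $|h_I|\ge(1-\varepsilon)\sqrt n$. Now use $\|h\|_q\ge n^{1/q-1/2}|h_I|$. $\square$

The logarithm in (19) cannot be reduced, even when $\ln(N/d)$ is much smaller than $\ln N$.

**Proposition 3.5.** *There are absolute $C,c>0$ with the following property. If $N\ge Cd$, $d\ge C\ln N$ and $k=\lfloor\kappa/2\rfloor$, then some $x$ with $\sigma_k(x)>0$ satisfies*
$$\|\Delta_1(\Phi x)-x\|_\infty\ge c\,\sigma_k(x)\sqrt{\ln N/d}$$
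*with probability at least $1/2$.*

*Proof.* Part c) gives this with $L$ in place of $\ln N$. Since $L+\ln k\ge\frac12\ln N$, it suffices to obtain it also with $\ln k$.

Let $x$ equal $A$ on a $k$-element set $S$ and $(N-k)^{-1/2}$ elsewhere. Almost surely $z=\Delta_1(\Phi x)$ is unique and has at most $d$ nonzero coordinates, so $h=z-x$ has $|h_{S^c}|\ge1/2$. If $A$ is a large constant, then by a) the vector $z$ is positive on $S$ with probability at least $1-e^{-cd}$. In that case convexity shows that $z$ is also the unique feasible minimiser of $\sum_{i\in S}z_i+\|z_{S^c}\|_1$.

This objective is invariant under translation by the space $V$ of vectors supported on $S$ with coordinate sum zero. Let $M=\Phi|_V$, and let $P$ project onto its range. The component $h^\circ$ of $h$ orthogonal to $V$ solves a problem that involves only $(I-P)\Phi|_{V^\perp}$. The other component is $P_Vh=-M^+\Phi h^\circ$, where $M^+$ is the pseudoinverse.

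Condition on $M$ and $(I-P)\Phi|_{V^\perp}$, and define $h^\circ$ through this reduced problem whenever its solution is unique. Then $M^+\Phi h^\circ$ is a centred Gaussian vector with covariance $|h^\circ|^2(dM^\top M)^{-1}$. If $\|M\|\le3$ and $|h^\circ|\ge1/2$, this covariance is at least $I_V/(36d)$. By Anderson's inequality, $\|M^+\Phi h^\circ\|_\infty\ge c\sqrt{\ln k/d}$ with conditional probability at least $3/4$. The excluded events have probability at most $e^{-cd}$, and $\|P_Vh\|_\infty\le2\|h\|_\infty$. $\square$

**Comparison with related results.** Bellec and Zhang [3, Theorem 5.1] proved an $\ell_\infty$ bound for the Lasso with Gaussian design. It concerns exactly sparse signals, Gaussian noise and a penalty tuned to the noise level. Deleting a column in order to study one coordinate, as in Theorem 3.2, is a familiar device in that literature [15].

The link between $\ell_1$ methods and soft thresholding is known from state evolution [2, 8, 19]. A factor analogous to $(1-k/\kappa)^{-1}$ appears in the noise sensitivity of the tuned Lasso [9]. Those are limit statements for fixed $N/d$ about averages over the coordinates, and they do not control the largest coordinate.

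For exactly sparse signals with $k\lesssim d/L^C$ and Gaussian noise, the papers [20, 17] find the squared Euclidean error $(1+o(1))|\eta|^2/L$. In that special case they are more precise than (20). Theorem 3.4 applies to every signal and every $q$.

**Remark 3.6.** We treat only the Gaussian ensemble, not the spherical one also considered in [21]. The term $|r|$ is needed in every norm, because $r$ may be a column of $\Phi$. We do not know whether $\sqrt{\sigma|r|}$ is optimal for $q>2$.

## 4 $\ell_1$ quotient property

From now on $\Phi=G/\sqrt d$ and $\eta=\nu G_0/\sqrt d$, where $[G_0,G]$ is a $d\times(N+1)$ standard Gaussian matrix. We assume $N\ge3d$ and $d\ge C\ln N$, so that $d$ and $\kappa$ are large.

**Proposition 4.1.** *Suppose $d_*(k,N)\le(1-\varepsilon)d$. There are $K,c$ depending only on $\varepsilon$, and an admissible $m_0$, such that with probability at least $1-e^{-cd}$ the triple is regular and*
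$$\|\Phi_T\|\le5\sqrt L\qquad\text{for every submatrix }\Phi_T\text{ with }d\text{ columns.}\tag{24}$$

*Proof.* Let $m_0=\lfloor c_0\kappa\rfloor$. The number of sets $J$ with $\#J\le m_0$ is at most
$$(eN/m_0)^{m_0}\le\exp\big(c_0(3+\ln(1/c_0))d/2\big).$$
For each of them $N-\#J\ge2d$ and $\ln(e(N-\#J)/d)\ge L$. So for small $c_0$, parts 1 and 2 of Theorem 2.4 and a union bound give (7). Estimate (24) follows in the same way from part 1 with $s^2=2d(L+2)$. The vector in (8) is distributed as $\sigma g/\sqrt d$, which gives (8).

For (9) we use the Gaussian width computation of [4, 1]. Choose $\alpha_0$ with $\psi(\alpha_0)\le(1-3\varepsilon/4)d$, and put
$$\alpha=\min\big(\alpha_0,\sqrt{2L+2\ln(4/\varepsilon)}\big).$$
By (5), $\psi(\alpha)\le(1-\varepsilon/2)d$. Let $\theta\in\{\pm1\}^S$ be the signs of $x_S$, chosen arbitrarily at zeros, and put
$$f(h)=\alpha\big(\langle\theta,h_S\rangle+\|h_{S^c}\|_1\big)\le\alpha\big(\|x_S+h\|_1-\|x_S\|_1\big).$$
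For $|h|=1$,
$$\langle g,h\rangle-f(h)\le\Big(|g_S-\alpha\theta|^2+\sum_{i\notin S}(|g_i|-\alpha)_+^2\Big)^{1/2}.$$
The expectation of the right side is at most $\sqrt{\psi(\alpha)}$. Apply (13) on the sphere with $s=\varepsilon\sqrt d/16$. By homogeneity, $|Gh|+f(h)\ge\varepsilon\sqrt d\,|h|/8$ for all $h$. Since $\alpha/\sqrt d\le C/\sqrt\kappa$, this gives (9). $\square$

The next proposition uses the quotient property with its exact constant. Splitting the coordinates into a small block and an almost Euclidean remainder follows work on minimum norm interpolation [16, 18].

**Proposition 4.2.** *Let $k\le(1-\varepsilon)\kappa$ and $0<\delta<1$. If $L$ and $\kappa$ are large in terms of $\varepsilon$ and $\delta$, the triple is $\delta$-sharp with probability at least $1-e^{-cd}$, where $c=c(\varepsilon,\delta)>0$.*

*Proof.* Put $\gamma=\delta\varepsilon/6$. Split the coordinates into $d$ blocks, each of size at least $\lfloor N/d\rfloor$. Let $\|a\|_X$ be the average over the blocks of the largest $|a_i|$ in the block. Then $\|a\|_X\le\min(\|a\|_\infty,|a|/\sqrt d)$, and $\mathbb E\|g\|_X\ge(1-o(1))\sqrt{2L}$ as $L\to\infty$. By (14) with $s=\sqrt d$,
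$$\|G^\top u\|_\infty\ge\frac{\sqrt{2L}}{1+\gamma}|u|\qquad\text{for all }u.$$
By duality, $Q(w)\le(1+\gamma)\sqrt\kappa|w|$ for all $w$.

It suffices to check (11) at a minimiser $p$ of $\|p\|_1+\sqrt\kappa R(p)$, which is not random. Comparison with $x_S$ gives $(\sqrt\kappa-\sqrt k)R(p)\le\sqrt\kappa\,\sigma$, so $R(p)\le2\sigma/\varepsilon$. With probability at least $1-e^{-\gamma^2d/2}$ we have $|y-\Phi p|\le(1+\gamma)R(p)$. Then
$$Q(y)\le\|p\|_1+(1+3\gamma)\sqrt\kappa R(p),$$
which gives (11).

For (12), apply (13) to $[G_0,G]$ with
$$H=\{(-\nu,z-x):|z-x|\le\sigma/\delta\},\qquad f=\sqrt{2L}\,\|z_{U^c}\|_1,\qquad\varrho=2\sigma/\delta.$$
On $H$ we have $|z_{U^c}|\le\varrho$, and so
$$\langle g,h\rangle-f(h)\le-\nu g_0-\langle g,x_{U^c}\rangle+\varrho|g_U|+\varrho\Big(\sum_{i=1}^N(|g_i|-\sqrt{2L})_+^2\Big)^{1/2}.$$
By (5), the expectation of the right side is at most $\varrho(\sqrt{\#U}+\sqrt dL^{-3/4})$. Here $\#U\le2d/(L\delta^2)$. Take $s=\delta^2\sqrt d/4$. For large $L$ and $d$ the two terms subtracted in (13) add up to at most $\delta\sigma\sqrt d$. Dividing by $\sqrt d$ gives (12). $\square$

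## 5 Quadratic growth

We need to know that the dual solution correlates with a noise vector even when that noise is very small. The next lemma proves this by summing over the facets of the Gaussian polytope. Separating a facet into its normal and tangential parts is classical; see [10] and its use for $\Delta_1$ in [17]. The additional step here is a change of variables that combines all the facets into one Gaussian integral, for an arbitrary signal.

For the lemma, let $G$ be a $d\times n$ standard Gaussian matrix with $n>d\ge2$, and let $\xi$ be an independent standard Gaussian vector. Fix $a\in\mathbb R^n$ and $\mu>0$. For a $d$-element set $T$ and signs $\theta\in\{\pm1\}^T$, define $z$, a unit vector $u$ and $\alpha>0$ by
$$Gz=Ga+\mu\xi,\qquad z_{T^c}=0,\qquad G_T^\top u=\alpha\theta.$$
Put
$$h=z-a,\qquad w=G^\top u,\qquad\omega=\langle u,\xi\rangle,\qquad R=(|h|^2+\mu^2)^{1/2}.$$
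Call $(T,\theta)$ *optimal* if $\theta_iz_i>0$ on $T$ and $\|w\|_\infty\le\alpha$. By linear programming duality and general position, an optimal pair exists almost surely. For such a pair, $z$ is an $\ell_1$ minimiser and $u/\alpha$ is a dual solution.

**Lemma 5.1.** *Let $A,R_1,s>0$. The probability that some optimal pair satisfies*
$$\alpha\le A,\qquad R\le R_1,\qquad\omega\le\frac{\mu\sqrt d}R-s\tag{25}$$
*is at most $Cd^{3/2}A^2(R_1/\mu)e^{-s^2/2}$, where $C$ is absolute.*

*Proof.* Fix $(T,\theta)$, not necessarily optimal. Let $\varphi$ and $\varphi_n$ be the standard Gaussian densities on $\mathbb R$ and $\mathbb R^n$.

*The normal part.* Put $\bar\theta=\theta/\sqrt d$, and let $M$ be the restriction of $G_T$ to $\theta^\perp$. It is a $d\times(d-1)$ standard Gaussian matrix, independent of the standard Gaussian vectors
$$G_T\bar\theta,\qquad G_j\ (j\notin T),\qquad\xi.\tag{26}$$
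The vector $u$ is the unit normal to the range of $M$, oriented so that $\langle u,G_T\bar\theta\rangle=\alpha\sqrt d$ is positive. Hence $(\alpha,w_{T^c},\omega)$ has density
$$2\sqrt d\,(2\pi)^{-(n-d+1)/2}e^{-|w|^2/2}\varphi(\omega),\qquad\alpha>0.\tag{27}$$
It is independent of $M$ and of the projections of the vectors (26) onto the range of $M$.

Write $h_T=\beta\bar\theta+h_\perp$ with $h_\perp\perp\theta$. The $u$-component of the equation $Gh=\mu\xi$ reads
$$\mu\omega=\langle w,h\rangle=\alpha\sqrt d\,\beta-\langle w_{T^c},a_{T^c}\rangle.\tag{28}$$
So $\beta$ is a function of the variables in (27).

*The tangential part.* The remaining components give
$$h_\perp=M^+(Ga_{T^c}+\mu\xi-\beta G_T\bar\theta).$$
Put $b^2=|a_{T^c}|^2+\mu^2+\beta^2$, so that $R^2=b^2+|h_\perp|^2$. Given the variables in (27), the density of $h_\perp$ is therefore
$$(2\pi b^2)^{-(d-1)/2}\;\mathbb E\Big[\det(M^\top M)^{1/2}e^{-|Mh_\perp|^2/2b^2}\Big].$$
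Take the first basis vector of $\theta^\perp$ along $h_\perp$. By Gram–Schmidt, $\det(M^\top M)^{1/2}=\chi_d\chi_{d-1}\cdots\chi_2$ with independent chi variables, and $|Mh_\perp|=\chi_d|h_\perp|$. For $v\ge0$ we have
$$\mathbb E\chi_de^{-v\chi_d^2/2}=(1+v)^{-(d+1)/2}\,\mathbb E\chi_d,\qquad\prod_{i=2}^d\mathbb E\chi_i=2^{(d-1)/2}\Gamma\big(\tfrac{d+1}2\big)=:c_d.$$
So the conditional density equals $c_d(2\pi)^{-(d-1)/2}b^2R^{-d-1}$.

By (28), replacing the variable $\omega$ by $\beta$ contributes the Jacobian $\alpha\sqrt d/\mu$. Thus $(\alpha,w_{T^c},h_T)$ has density
$$\frac{2d\alpha}\mu\,(2\pi)^{-n/2}e^{-|w|^2/2}\varphi(\omega)\,\frac{c_db^2}{R^{d+1}}.\tag{29}$$

*The change of variables.* Let $\chi$ be an independent chi variable with $d+1$ degrees of freedom, and put
$$\tau=R/\chi,\qquad g=w+h/\tau.$$
The conditional density of $\tau$ is $c_d^{-1}R^{d+1}\tau^{-d-2}e^{-R^2/2\tau^2}$. For fixed $\tau$ and $\alpha$ we have
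$$g_T=\alpha\theta+h_T/\tau,\qquad g_{T^c}=w_{T^c}-a_{T^c}/\tau,$$
so passing from $(w_{T^c},h_T)$ to $g$ contributes the factor $\tau^d$. By (28),
$$|w|^2+\omega^2+R^2/\tau^2=|g|^2+(\omega-\mu/\tau)^2.$$
Hence (29) shows that $(\tau,\alpha,g)$ has density
$$\frac{2d\alpha}\mu\cdot\frac{b^2}{\tau^2}\;\varphi\Big(\omega-\frac\mu\tau\Big)\,\varphi_n(g).\tag{30}$$

*Summation.* We have $a+\tau g=z+\tau w$. So if $(T,\theta)$ is optimal, then
$$T=\{i:|a_i+\tau g_i|>\tau\alpha\},\qquad\theta_i=\operatorname{sign}(a_i+\tau g_i).$$
Thus the regions of $(\tau,\alpha,g)$ on which different pairs are optimal are disjoint.

The event $\sqrt d\le\chi\le2\sqrt d$ is independent of $(G,\xi)$, and its probability is bounded below by an absolute positive constant. On its intersection with (25),
$$\tau\le R_1/\sqrt d,\qquad b^2/\tau^2\le4d,\qquad\omega-\mu/\tau\le-s.$$
There (30) is at most $8d^2A\mu^{-1}e^{-s^2/2}\varphi_n(g)$. Sum over $(T,\theta)$ using disjointness, and integrate over $\alpha\le A$, $\tau\le R_1/\sqrt d$ and $g\in\mathbb R^n$. $\square$

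We return to the setting of Section 4.

**Proposition 5.2.** *Under the assumptions of Proposition 4.1, let $\sigma>0$ and $t\ge0$. With probability at least $1-e^{-t}/d-e^{-cd}$, the triple has quadratic growth with a constant depending only on $\varepsilon$.*

*Proof.* Let $\Omega$ be the event of Proposition 4.1. Fix $J$ with $1\le m=\#J\le m_0$, a vector $v$ supported on $J$ with $|v|\le\sigma/2$, and $s\ge1$. We claim that on $\Omega$, outside a set of probability $Cd^4e^{-s^2/2}$,
$$F_J(2v)-F_J(0)\ge\sqrt\kappa\Big(\frac{c|v|^2}\sigma-\frac{C\sigma s^2}d\Big).\tag{31}$$
By (7), $F_J$ is $K^2\sqrt\kappa$-Lipschitz on the vectors supported on $J$. This proves (31) if $|v|<\sigma/d$, so assume $|v|\ge\sigma/d$.

Put $\mu=(\nu^2+|v|^2)^{1/2}$ and
$$\xi=\frac{\nu G_0-Gv}\mu,\qquad\xi'=-\frac{|v|G_0+\nu Gv/|v|}\mu.$$
These are independent standard Gaussian vectors, independent of the submatrix $G_{J^c}$. They satisfy
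$$\sqrt d\,(\Phi x_{J^c}+\eta-\Phi v)=Gx_{J^c}+\mu\xi,\qquad-Gv=\frac{|v|^2}\mu\xi+\frac{\nu|v|}\mu\xi'.$$

Take an optimal pair for the matrix $G_{J^c}$ and $a=x_{J^c}$, chosen as a function of $(G_{J^c},\xi)$. On $\Omega$, Lemma 3.1 with $r=-\Phi v$ gives $R\le C\sigma$. Also (24) gives $\alpha=|G_T^\top u|/\sqrt d\le5\sqrt L$. Apply Lemma 5.1, noting that $\mu\ge\sigma/d$ and $L\le d$. Since $u$ is independent of $\xi'$, the variable $\langle u,\xi'\rangle$ is standard Gaussian. So on $\Omega$, outside a set of probability $Cd^4e^{-s^2/2}$,
$$-\langle u,Gv\rangle\ge\frac{|v|^2}\mu\Big(\frac{\mu\sqrt d}R-s\Big)-s|v|\ge\frac{\sqrt d\,|v|^2}R-2s|v|.$$

The vector $\ell=\sqrt d\,u/\alpha$ is a subgradient of $Q_J$ at $\Phi x_{J^c}+\eta-\Phi v$. By (7) and the bound on $\alpha$, we have $\sqrt\kappa/5\le|\ell|\le K\sqrt\kappa$. Therefore
$$F_J(2v)-F_J(v)\ge-\langle\ell,\Phi v\rangle\ge\sqrt\kappa\Big(\frac{c|v|^2}\sigma-\frac{2Ks|v|}{\sqrt d}\Big).$$
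Next let $\ell_0$ be the subgradient of least norm of $Q_J$ at $\Phi x_{J^c}+\eta$. It is independent of $Gv$, and $|\ell_0|\le K\sqrt\kappa$ on $\Omega$. So on $\Omega$, outside a set of probability $e^{-s^2/2}$,
$$F_J(v)-F_J(0)\ge-\langle\ell_0,\Phi v\rangle\ge-K\sqrt\kappa\,s|v|/\sqrt d.$$
Adding the two estimates and using the arithmetic–geometric mean inequality proves (31).

For each $J$, choose a $(\sigma m/d)$-net in the ball $|v|\le\sigma/2$ of vectors supported on $J$, with at most $(1+d/m)^m\le(eN/m)^m$ points. Apply (31) at these points with
$$s^2=20m\ln(eN/m)+2t.$$
There are at most $(eN/m)^m$ sets $J$ of size $m$, and $(eN/m)^m\ge eN$. So the exceptional part of $\Omega$ has probability at most
$$Cd^4e^{-t}\sum_{m=1}^{m_0}(eN/m)^{-8m}\le e^{-t}/d.$$
Moving from a net point to a nearby point of the ball changes each side of (31) by at most $C\sqrt\kappa\,\sigma m/d\le C\sqrt\kappa\,\sigma\Lambda_m$. Since $s^2/d\le20\Lambda_m$ and $2v$ ranges over the ball of radius $\sigma$, we obtain (10). $\square$
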